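# A short proof of the approximation guarantee for learning-augmented smooth integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Li bound the loss of an algorithm that linearizes a smooth polynomial around a predicted solution, solves the resulting linear program, and rounds. We give a short analysis of the same algorithm. It consists of a count of monomials, a telescoping identity, and one application of McDiarmid's inequality. In every degree $d\ge3$ it proves their main theorem with a smaller rounding term and a smaller failure probability. In degree two it proves their deterministic bound and their theorem for quadratic objectives. Their general formula also asserts a sharper rounding constant at $d=2$, through an estimate that is false there. An appendix recovers that constant for all failure probabilities down to $e^{-\Theta(n)}$.

## 1 Introduction

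Many combinatorial problems, among them MAX-CUT and MAX-$k$-SAT, ask for the maximum of a low-degree polynomial on the Boolean cube:

$$\max\ p(x)\quad\text{s.t.}\quad x\in\{0,1\}^n. \tag{d-IP}$$

We take $p$ to be $\beta$-smooth of degree $d\ge2$ (definition 2.1). In the learning-augmented setting, an oracle supplies a guess $\hat x\in\{0,1\}^n$ for an optimal solution $x^*$. Its error is $\varepsilon=\|\hat x-x^*\|_1$.

**Prior Works** Arora, Karger, and Karpinski [AKK99] introduced the method of decomposing $p$ recursively, replacing it by a linear program, and rounding as in [RT87]. Fotakis, Lampis, and Paschos [FLP16] carried the method to sparser instances. Bampis, Escoffier, and Xefteris [BEX24] accelerated it with predictions on a sample of the variables.

He and Li [HL] center the linear program at a full prediction $\hat x$. For a confidence parameter $k$, write

$$\eta=2e(d-2)+1,\qquad \Delta=\eta\beta n^{d-1/2}\sqrt\varepsilon,\qquad t=\sqrt{\tfrac{k+1}{2}\,n\ln n}.$$

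Their main theorem [HL, Theorem 2.16] states that randomized rounding of the fractional optimum gives a point $z$ with

$$p(z)\ge p(x^*)-2\Delta-\eta\beta n^{d-1}t\quad\text{with probability at least }1-2d/n^{k-d+2}. \tag{1}$$

For multilinear $p$, it states that greedy rounding gives

$$p(z)\ge p(x^*)-2\Delta. \tag{2}$$

Their proof follows the pattern of the earlier papers. It bounds every polynomial in the decomposition, deduces that $x^*$ is feasible, and propagates errors through the decomposition tree. A second induction over the tree, with a concentration estimate at each node, handles the rounding.

### 1.1 Our Contributions

We leave the algorithm unchanged and simplify its analysis in two ways.

1. *We compare the fractional optimum with the prediction.* The constraints are centered at $\hat x$, so $\hat x$ is automatically feasible. For $d\ge3$ we never need to know whether $x^*$ is feasible, and we need no bounds on the polynomials in the decomposition.
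2. *We analyze the rounding without the decomposition.* Flipping one bit changes $p$ by at most $d\beta n^{d-1}$. This one fact shows both that $\hat x$ is nearly optimal and that $p(z)$ is concentrated. No induction or union bound is needed.

Theorem 2.6 gives (2) for all $d\ge2$ and a stronger form of (1) for all $d\ge3$. For $d=2$ its rounding coefficient is $3$, as in He and Li's quadratic theorem [HL, Theorem 2.11].

Read literally at $d=2$, formula (1) has rounding coefficient $1$. The proof in [HL] does not establish this (section A.1). We prove it when $(k+1)\ln n\le n/400$, and hence for every fixed $k$ and all large $n$ (section A.2). Outside that range, we do not settle this coefficient for $z$ itself. The better of $z$ and $\hat x$ satisfies (1) and (2) without any restriction (remark 2.7).

The closest precedent we know for the first idea is the remark in [BEX24, Section 3.6] that their MAX-CUT algorithm does nearly as well as the predicted solution. Our telescoping identity is a closed form of the error recursion in [AKK99; HL]. The second idea is a standard use of bounded differences [McD89].

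**Organization** Section 2 contains the whole proof of theorem 2.6, and section 3 concludes. Appendix A treats the constant at $d=2$ and is not used elsewhere.

## 2 Approach

### 2.1 Preliminaries

**Definition 2.1** ([AKK99])**.** A polynomial of degree $d$ in $n$ variables is *$\beta$-smooth* if each monomial of degree $l$ has a coefficient of absolute value at most $\beta n^{d-l}$.

The *randomized rounding* of $y\in[0,1]^n$ is the vector $z\in\{0,1\}^n$ with independent coordinates and $\Pr[z_i=1]=y_i$. Put $L=d\beta n^{d-1}$.

**Lemma 2.2.**

*(i) For $x,x'\in\{0,1\}^n$, we have $|p(x)-p(x')|\le L\|x-x'\|_1$.*

*(ii) If $z$ is the randomized rounding of $y$, then $|\mathbb E\,p(z)-p(y)|\le(d-1)\beta n^{d-1}$.*

*Proof.* Monomials take values in $[0,1]$ on $[0,1]^n$. The absolute coefficients of any $n^{l-1}$ monomials of degree $l$ sum to at most $\beta n^{d-1}$.

For (i), flipping $x_i$ affects only the monomials divisible by $x_i$. There are at most $n^{l-1}$ of these in each degree $l=1,\dots,d$.

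For (ii), independence shows that only monomials divisible by some $x_i^2$ contribute. There are at most $n\cdot n^{l-2}$ of these in each degree $l=2,\dots,d$. □

The only outside result used in this section is the following.

**McDiarmid's inequality** [McD89]**.** *Let $z$ have $n$ independent coordinates, and suppose that changing one coordinate changes $f$ by at most $L$. Then $\Pr[f(z)\le\mathbb Ef(z)-Ls]\le e^{-2s^2/n}$ for all $s>0$.*

### 2.2 Oracle-guided Relaxation

We recall the linear program of [HL]. Start from $p_\emptyset=p$. For each tuple $I$ of fewer than $d$ indices from $[n]=\{1,\dots,n\}$, group the nonconstant monomials of $p_I$ by their first variable to write

$$p_I(x)=c_I+\sum_{j\in[n]}x_j\,p_{I,j}(x).$$

When $|I|=d$, the polynomial $p_I$ is a constant of absolute value at most $\beta$. Any other decomposition with this property would serve equally well. Define

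$$q_I(x)=c_I+\sum_{j\in[n]}x_j\,p_{I,j}(\hat x),\qquad q=q_\emptyset,\qquad \mathcal I=\{I:1\le|I|\le d-1\}.$$

The relaxation is

$$\max\ q(x)\quad\text{s.t.}\quad |q_I(x)-p_I(\hat x)|\le\delta_I\ \ (I\in\mathcal I),\qquad x\in[0,1]^n. \tag{d-LP}$$

The tolerances are those of [HL, Subroutine 3]:

$$\delta_I=\begin{cases}\beta\sqrt{n\varepsilon}&\text{if }|I|=d-1,\\ 2e\beta n^{d-|I|-1/2}\sqrt\varepsilon&\text{otherwise.}\end{cases}$$

There are $n^l$ tuples of length $l$, so $\sum_{I\in\mathcal I}\delta_I=\Delta$. Since $q_I(\hat x)=p_I(\hat x)$, the prediction is feasible and has objective value $p(\hat x)$.

The algorithm tries every value in $\{0,\dots,n\}$ for the unknown $\varepsilon$ and keeps the best result. It therefore suffices to analyze the true value.

### 2.3 Analysis of the Relaxation Gap

For $I=(i_1,\dots,i_l)$, write $x^I=x_{i_1}\cdots x_{i_l}$.

**Lemma 2.3.** *For every $x$,*

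$$p(x)-q(x)=\sum_{I\in\mathcal I}x^I\big(q_I(x)-p_I(\hat x)\big). \tag{3}$$

*Proof.* Let $S_l=\sum_{|I|=l}x^I\big(p_I(x)-p_I(\hat x)\big)$. Subtracting the formulas for $p_I$ and $q_I$ gives

$$\sum_{|I|=l}x^I\big(p_I(x)-q_I(x)\big)=S_{l+1}\qquad(0\le l<d).$$

Thus the left side of (3) is $S_1$, and the tuples of length $l$ contribute $S_l-S_{l+1}$ to the right side. The right side telescopes to $S_1-S_d$. Finally, $S_d=0$ because $p_I$ is constant when $|I|=d$. □

**Theorem 2.4.** *Every optimal solution $y$ of (d-LP) satisfies $p(y)\ge p(x^*)-2\Delta$.*

*Proof.* The constraints and (3) give $p(y)\ge q(y)-\Delta$. As $y$ maximizes $q$, it remains to find one feasible point at which $q\ge p(x^*)-\Delta$. We use $\varepsilon\le\sqrt{n\varepsilon}$.

If $d\ge3$, take $\hat x$. By lemma 2.2(i) and $d\le\eta$,

$$q(\hat x)=p(\hat x)\ge p(x^*)-L\varepsilon\ge p(x^*)-\Delta.$$

If $d=2$, take $x^*$. The linear coefficients of each $q_i$ are bounded by $\beta$, so $|q_i(x^*)-p_i(\hat x)|\le\beta\varepsilon\le\delta_i$. Hence $x^*$ is feasible, and (3) gives $q(x^*)\ge p(x^*)-\beta n\varepsilon\ge p(x^*)-\Delta$. □

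### 2.4 Rounding

*Greedy rounding* visits the coordinates in turn and moves each to whichever of $0$ and $1$ gives the larger value of $p$. For multilinear $p$, this is the method of conditional expectations [Rag88].

**Lemma 2.5.** *Let $y\in[0,1]^n$. If $p$ is multilinear, greedy rounding gives $p(z)\ge p(y)$. For general $p$, $n\ge2$ and $k\ge1$, randomized rounding gives*

$$p(z)\ge p(y)-(2d-1)\beta n^{d-1}t$$

*with probability at least $1-n^{-(k+1)}$.*

*Proof.* An affine function on $[0,1]$ is largest at an endpoint, so no greedy step decreases a multilinear $p$.

For randomized rounding, lemma 2.2 and McDiarmid's inequality give

$$p(z)\ge\mathbb E\,p(z)-Lt\ge p(y)-(d-1+dt)\beta n^{d-1},$$

except with probability at most $e^{-2t^2/n}=n^{-(k+1)}$. The claim follows because $t\ge1$. □

### 2.5 Overall Guarantee

**Theorem 2.6.** *Let $p$ be $\beta$-smooth of degree $d\ge2$, and let $y$ be any optimal solution of (d-LP). For $n\ge2$ and $k\ge1$, the randomized rounding $z$ of $y$ satisfies*

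$$p(z)\ge p(x^*)-2\eta\beta n^{d-1/2}\sqrt\varepsilon-(2d-1)\beta n^{d-1}\sqrt{\tfrac{k+1}{2}}\sqrt{n\ln n} \tag{4}$$

*with probability at least $1-n^{-(k+1)}$. If $p$ is multilinear, the greedy rounding $z$ of $y$ satisfies*

$$p(z)\ge p(x^*)-2\eta\beta n^{d-1/2}\sqrt\varepsilon.$$

*Proof.* Apply lemma 2.5 to the point $y$ of theorem 2.4. □

The second assertion is (2). For $d\ge3$ we have $2d-1<\eta$ and $n^{-(k+1)}<2d/n^{k-d+2}$, so (4) strengthens (1). In these degrees (1) is vacuous if $n=1$ or $k<1$, so no case is lost. For $d=2$, inequality (4) is [HL, Theorem 2.11], with the failure probability reduced from $4n^{-k}$ to $n^{-(k+1)}$.

**Remark 2.7.** Since $d\le2\eta$ for every $d\ge2$, lemma 2.2(i) alone gives

$$p(\hat x)\ge p(x^*)-d\beta n^{d-1}\varepsilon\ge p(x^*)-2\Delta.$$

So the better of $z$ and $\hat x$ always satisfies the inequalities in (1) and (2), whether or not $p$ is multilinear.

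## 3 Concluding Remarks

The proof shows where the guarantee comes from. Smoothness already places the prediction within $O(n^{d-1}\varepsilon)$ of the optimum, and the linear program can fall at most $\Delta$ below the prediction. The factor $\sqrt\varepsilon$ reflects the chosen tolerances. A guarantee that shows a benefit from solving the linear program would have to improve on remark 2.7.

## References

[AKK99] Sanjeev Arora, David Karger, and Marek Karpinski. "Polynomial time approximation schemes for dense instances of NP-hard problems". In: *Journal of Computer and System Sciences* 58.1 (1999), pp. 193–210.

[BEX24] Evripidis Bampis, Bruno Escoffier, and Michalis Xefteris. "Parsimonious learning-augmented approximations for dense instances of NP-hard problems". In: *ICML*. 2024. arXiv: 2402.02062.

[FLP16] Dimitris Fotakis, Michael Lampis, and Vangelis Th. Paschos. "Sub-exponential approximation schemes for CSPs: From dense to almost sparse". In: *STACS*. 2016. arXiv: 1507.04391.

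[HL] Hao-Yuan He and Ming Li. *Learning-augmented smooth integer programs with PAC-learnable oracles*. Preprint.

[Mau06] Andreas Maurer. "Concentration inequalities for functions of independent variables". In: *Random Structures & Algorithms* 29.2 (2006), pp. 121–138.

[McD89] Colin McDiarmid. "On the method of bounded differences". In: *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.

[MP09] Andreas Maurer and Massimiliano Pontil. "Empirical Bernstein bounds and sample variance penalization". In: *COLT*. 2009. arXiv: 0907.3740.

[Rag88] Prabhakar Raghavan. "Probabilistic construction of deterministic algorithms: Approximating packing integer programs". In: *Journal of Computer and System Sciences* 37.2 (1988), pp. 130–143.

[RT87] Prabhakar Raghavan and Clark D. Thompson. "Randomized rounding: A technique for provably good algorithms and algorithmic proofs". In: *Combinatorica* 7.4 (1987), pp. 365–374.

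## Appendix

## A The Rounding Constant in the Quadratic Case

Throughout this appendix $d=2$, and we scale $p$ so that $\beta=1$.

### A.1 A Counterexample to the Earlier Rounding Estimate

He and Li derive (1) from [HL, Theorem 2.13]. For $d=2$ and $k=3$, that theorem asserts that $\Pr[\,|p(y)-p(z)|>nt\,]\le4n^{-3}$ for every $y\in[0,1]^n$, where $t=\sqrt{2n\ln n}$.

Take $p(x)=-n\sum_ix_i-\sum_{i<j}x_ix_j$ and $y=(\frac12,\dots,\frac12)$. With $X=\sum_iz_i-n/2$,

$$p(y)-p(z)=\frac{3n-1}{2}X+\frac{X^2}{2}-\frac n8.$$

For large $n$, this exceeds $nt$ whenever $X\ge0.7t$. By Stirling's formula, that event has probability $\exp\big(-(2+o(1))(0.7t)^2/n\big)=n^{-1.96+o(1)}$, which contradicts the assertion.

The example does not refute (1), where $y$ must solve (d-LP). It shows that a proof of (1) at $d=2$ has to use some property of $y$ in the rounding step. We use its near-optimality.

### A.2 Recovering the Constant

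We need the following standard inequality, which is also stated in [MP09].

**Maurer's inequality** [Mau06, Theorem 13]**.** *Let $Z:\{0,1\}^n\to\mathbb R$, and let $g_i(x)=\max\{0,Z(x)-Z(x^{\oplus i})\}$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped. Suppose that $\sum_ig_i(x)^2\le aZ(x)$ for all $x$, with $a\ge1$. If $z$ has independent coordinates, then for all $s>0$,*

$$\Pr[Z(z)>\mathbb EZ(z)+s]\le\exp\left(-\frac{s^2}{a\,(2\,\mathbb EZ(z)+s)}\right).$$

We apply it to $Z(x)=(p(x^*)-p(x))/n$, which is nonnegative on $\{0,1\}^n$. The next lemma is a discrete version of the familiar fact that a nonnegative function with bounded Hessian controls its squared gradient.

**Lemma A.1.** *For all $x\in\{0,1\}^n$, we have $\sum_ig_i(x)^2\le\frac83Z(x)$.*

*Proof.* By lemma 2.2(i), $g_i=g_i(x)\le2$. Flip each bit $i$ of $x$ independently with probability $g_i/2$, and call the result $x'$. Since $Z$ is quadratic, $Z(x')-Z(x)$ is the sum of the single-bit changes, plus a term of absolute value at most $1/n$ for each flipped pair. Taking expectations and applying Cauchy–Schwarz,

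$$0\le\mathbb EZ(x')\le Z(x)-\frac12\sum_ig_i^2+\frac1{8n}\Big(\sum_ig_i\Big)^2\le Z(x)-\frac38\sum_ig_i^2.\qquad\square$$

**Proposition A.2.** *Statement (1) holds for $d=2$ whenever $n\ge2$, $k\ge1$ and $(k+1)\ln n\le n/400$.*

*Proof.* Put $\delta=\sqrt{n\varepsilon}$, $v=\delta-\varepsilon\ge0$ and $\tau=t-1$. We must show that $\Pr[Z(z)>2\delta+t]\le4n^{-k}$. The hypotheses give $1\le t\le n/28$. Hence $n\ge28$ and $\tau\ge\sqrt{n\ln n}-1\ge2$.

Summing the absolute values of the nonconstant coefficients of $p$ shows that $Z\le(3n+1)/2$. We may therefore assume $\delta\le3n/4$, and then $v=\delta(1-\delta/n)\ge\delta/4$.

The proof of theorem 2.4 gives $p(y)\ge p(x^*)-n\varepsilon-n\delta$. By lemma 2.2(ii),

$$\mathbb EZ(z)\le\delta+\varepsilon+1=2\delta-v+1\le7v+1.$$

In particular, $Z(z)>2\delta+t$ implies $Z(z)>\mathbb EZ(z)+v+\tau$. Maurer's inequality with $a=8/3$ now yields

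$$\Pr[Z(z)>2\delta+t]\le\exp\left(-\frac{3(v+\tau)^2}{8(15v+2\tau)}\right)\le e^{-3\tau/40}\le e^{-2\tau^2/n}.$$

The second step uses $5(v+\tau)^2-\tau(15v+2\tau)=5v^2-5v\tau+3\tau^2\ge0$, and the third uses $\tau\le3n/80$. Finally, $e^{-2\tau^2/n}\le e^{4t/n}\,n^{-(k+1)}\le4n^{-k}$. □
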